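# Sharp Limits on the Local Convergence of Damped Newton Interior-Point Algorithms for Degenerate Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Wright proved that damped Newton interior-point algorithms cannot converge superlinearly on a degenerate monotone linear complementarity problem if their iterates satisfy $x_iy_i\ge\gamma\mu$, where $\mu$ is the normalized gap. We keep their other hypotheses (bounded iterates, step lengths at most one, residuals of order $\mu$) and weaken this one to $x_iy_i\ge\gamma\mu^p$ with $1\le p<3$. We prove that every run with $\mu_k\to0$ has $\limsup\mu_k^{1/k}\ge1/4$. If $p=1$, or if convergence is at least R-linear, then $\mu_{k+j}\ge c\,4^{-j}\mu_k$ for all $k$ and $j$. Neither $1/4$ nor $3$ can be increased. For each $p>1$, the rate $1/4$ is attained on every strictly feasible degenerate problem from a suitable starting point. On a degenerate problem of dimension five, one run satisfies the hypotheses for every $p>3$ and converges Q-quadratically. The case $p=3$ is left open.

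## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathbb R^n$. The monotone linear complementarity problem (LCP) asks for $z=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

We assume that its solution set $\mathcal S$ is nonempty. Let $B$ contain the indices $i$ for which some solution has $x_i>0$, let $N$ contain those for which some solution has $y_i>0$, and let $J$ contain the rest. These sets are disjoint, and some $\bar z=(\bar x,\bar y)\in\mathcal S$ has $\bar x_B>0$ and $\bar y_N>0$ [7, Section 1]. We fix such a $\bar z$. The following assumption is in force throughout.

**Assumption 1** *The problem is degenerate, that is, $J\ne\emptyset$.*

An interior-point algorithm generates positive iterates $z^k$ and drives $\mu_k=(x^k)^Ty^k/n$ to zero. Extending an example of Ye and Anstreicher [13], Monteiro and Wright [7, Theorem 2.6] proved that damped Newton steps in the neighborhood $x_iy_i\ge\gamma\mu$ eventually satisfy $\mu_{k+1}\ge c\mu_k$, for an unspecified $c>0$. For feasible algorithms whose step lengths tend to one and whose centering parameters tend to zero, they bounded the Q-factor above by $1/4$. El-Bakry, Tapia, and Zhang [1] showed that the factor is exactly $1/4$ in this regime of asymptotically full steps. Superlinear convergence was subsequently obtained with modified or higher-order steps by Mizuno [5], Sturm [11], and Stoer, Wechs, and Mizuno [10]. See [6] for recent work of this kind on semidefinite programs.

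We study the ordinary Newton step, with any step lengths in $(0,1]$ and any centering parameters in $[0,1]$. We ask what the best possible rate is, and how much centrality is needed to exclude faster convergence. Centrality is measured by the exponent $p$ in the condition $x_iy_i\ge\gamma\mu^p$. Neighborhoods of this type were used in [8] to obtain superlinear convergence on nondegenerate problems.

The proof in [7] rests on the fact that $x_i$ and $y_i$ both have exact order $\mu^{1/2}$ for $i\in J$. When $p>1$, the neighborhood no longer implies this, nor does it keep $x_B$ and $y_N$ away from zero. When $p\ge2$, it can even contain points within $\mathcal O(\mu)$ of $\mathcal S$. Our argument therefore uses the entire sequence of iterates.

Section 2 states the main theorem, a lower bound of $1/4$ on the rate for all $p<3$, and proves a dichotomy that requires no centrality. Section 3 eliminates one of its two alternatives and completes the proof. Section 4 attains the rate $1/4$ for $p>1$ on every strictly feasible degenerate problem. Section 5 shows that the theorem fails for $p>3$.

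Products, quotients, and powers of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. When discussing a single iteration we omit the index $k$ and mark quantities at iteration $k+1$ by a superscript $+$. The letters $c$ and $C$ denote positive constants independent of $k$, whose values may change. We write $a_k\asymp b_k$ if $a_k=\mathcal O(b_k)$ and $b_k=\mathcal O(a_k)$ as $k\to\infty$. We also write

$$a_k\preceq b_k\quad\text{if}\quad a_k=\mathcal O(\mu_k^{-\delta}b_k)\ \text{ for every }\delta>0.$$

R-linear convergence means $\limsup\mu_k^{1/k}<1$, and so includes superlinear convergence.

## 2 Infeasible Algorithms: The Lower Bound

We consider sequences with the following properties.

(a) The iterates $z^k=(x^k,y^k)$ are positive and bounded, and $\mu_k\to0$.

(b) For some $\gamma>0$ and $p\ge1$, we have $x_i^ky_i^k\ge\gamma\mu_k^p$ for all $i$ and $k$.

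(c) $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $\alpha_k\in(0,1]$ and
$$M\Delta x^k-\Delta y^k=r^k,\qquad y^k\Delta x^k+x^k\Delta y^k=\sigma_k\mu_ke-x^ky^k.$$
Here $r^k=y^k-Mx^k-q$ and $\sigma_k\in[0,1]$.

(d) $\|r^k\|=\mathcal O(\mu_k)$.

Every run in the standard framework of [7] with $\mu_k\to0$ has these properties with $p=1$.

**Theorem 2.1** *Suppose that (a)–(d) hold with $1\le p<3$.*

*(i) We have $\limsup_k\mu_k^{1/k}\ge1/4$. In particular, $\{\mu_k\}$ converges neither R-superlinearly nor $j$-step Q-superlinearly for any $j$.*

*(ii) If $p=1$, or if $\{\mu_k\}$ converges R-linearly, then $\operatorname{dist}(z^k,\mathcal S)\asymp\mu_k^{1/2}$ and there is $c>0$ such that*
$$\mu_{k+j}\ge c\,4^{-j}\mu_k\qquad\text{for all }k,j\ge0. \tag{2}$$

The proof occupies this section and the next. None of the lemmas in this section uses (b).

Put $\langle v,w\rangle=\frac12v^T(M+M^T)w$. This form is positive semidefinite, so it satisfies the Cauchy–Schwarz inequality. For $z=(x,y)\ge0$, define $r(z)=y-Mx-q$ and

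$$R(z)=\langle x-\bar x,x-\bar x\rangle^{1/2},\qquad \ell(z)=\bar x^Ty+\bar y^Tx,\qquad \eta(z)=\ell(z)+\|r(z)\|.$$

Note that $\|y_B\|+\|x_N\|\le C\ell(z)$. Expanding $(x-\bar x)^T(y-\bar y)$ gives

$$x^Ty=R(z)^2+\ell(z)+(x-\bar x)^Tr(z), \tag{3}$$

and hence the familiar polyhedral description

$$\mathcal S=\{z\ge0\mid r(z)=0,\ \ell(z)=0,\ (M+M^T)(x-\bar x)=0\}. \tag{4}$$

We use Hoffman's lemma [2]: the distance to the nonempty solution set of a fixed system of linear equations and inequalities is at most a constant times the violation of that system. The first part of the next lemma is a version of the error bound of Mangasarian and Shiau [4].

**Lemma 2.2** *There are constants, depending only on the problem and $\bar z$, such that for all $z,z'\ge0$,*
$$cR(z)\le\operatorname{dist}(z,\mathcal S)\le C(R(z)+\eta(z)), \tag{5}$$
$$\big|x_J^Ty'_J+y_J^Tx'_J-2\langle x-\bar x,x'-\bar x\rangle\big|\le C\big[(R+\eta)\eta'+(R'+\eta')\eta\big], \tag{6}$$
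*where primes indicate evaluation at $z'$.*

*Proof.* The upper bound in (5) is Hoffman's lemma applied to (4). The lower bound holds because $R$ is Lipschitz continuous and vanishes on $\mathcal S$.

Subtract from $z$ and $z'$ their nearest points in $\mathcal S$, and call the differences $(v,w)$ and $(v',w')$. Since $w=Mv+r$ and $w'=Mv'+r'$, (4) gives
$$v^Tw'+w^Tv'=2\langle x-\bar x,x'-\bar x\rangle+v^Tr'+r^Tv'.$$
The indices in $J$ contribute $x_J^Ty'_J+y_J^Tx'_J$ to the left side. We also have $\|(w_B,v_N)\|\le C\eta$ and $\|(w'_B,v'_N)\|\le C\eta'$. Bounding the other factors by (5) yields (6). ∎

We now apply these estimates to the iterates. Set
$$\epsilon_k=1-\alpha_k,\qquad t_k=\alpha_k\sigma_k\mu_k\in[0,\mu_k].$$
Condition (c) is equivalent to

$$r^+=\epsilon r,\qquad xy^++yx^+=(1+\epsilon)xy+te. \tag{7}$$

Let $D\ge1$ bound the diameter of $\{\bar x,x^0,x^1,\dots\}$, and define
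$$R_k=R(z^k),\qquad m_k=n\mu_k-R_k^2+5D\|r^k\|.$$
By (3) and (d),

$$\ell(z^k)+4D\|r^k\|\le m_k,\qquad R_k^2+m_k\asymp\mu_k. \tag{8}$$

In particular, $\eta(z^k)\le m_k$.

**Lemma 2.3** *Assume (a), (c), and (d), and put $E=(R+R^++m+m^+)(m+m^+)$. Then*
$$2RR^+\ge(1+\epsilon)R^2+t-CE, \tag{9}$$
$$m^+\le\epsilon m+D\alpha\|r\|+nt+CE. \tag{10}$$
*Moreover, $m^+=\mathcal O(m+t)$.*

*Proof.* Sum the second equation of (7) over $J$, and apply (6) to the pairs $(z,z^+)$ and $(z,z)$. This gives
$$2\langle x-\bar x,x^+-\bar x\rangle=(1+\epsilon)R^2+|J|t+\mathcal O(E),$$
and (9) follows from the Cauchy–Schwarz inequality. With $w=x^+-x$, the same relation can be written as
$$(R^+)^2=\epsilon R^2+|J|t+\langle w,w\rangle+\mathcal O(E).$$
Since $y^+-y=Mw-\alpha r$, (7) also gives
$$n\mu^+=\epsilon n\mu+nt+\langle w,w\rangle-\alpha r^Tw.$$
Subtracting, and using $\|w\|\le D$, we obtain (10). The last assertion follows from (8) and (10), because $E=o(1)(m+m^+)$. ∎

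**Lemma 2.4** *Assume (a), (c), and (d). If $m_k=\mathcal O(R_k^2)$, then the conclusions of Theorem 2.1(ii) hold.*

*Proof.* By (8) we have $\mu_k\asymp R_k^2$, so (5) gives the distance estimate. If $R^+\le R$, then $E=\mathcal O(R^3)$, and (9) yields $R^+\ge R/2-C_1R^2$ for a constant $C_1$. This inequality is trivial if $R^+>R$. For large $k$ we have $C_1R\le1/4$, and therefore
$$\frac1{R^+}\le\frac2R(1+4C_1R),\qquad\text{that is,}\qquad \frac1{R^+}+8C_1\le2\Big(\frac1R+8C_1\Big).$$
Hence $1/R_{k+j}\le3\cdot2^j/R_k$ for all large $k$ and all $j$. This proves (2), since the finitely many remaining $k$ affect only the constant. ∎

**Lemma 2.5** *Assume (a), (c), and (d), and let $\{\mu_k\}$ converge R-linearly. Then either $m_k=\mathcal O(R_k^2)$ or $R_k\preceq\mu_k$.*

*Proof.* Suppose that $R_k\preceq\mu_k$ fails. Then there is $\delta\in(0,1/2)$ such that $R_k\ge\mu_k^{1-\delta}$ infinitely often. By (8), the ratio $h_k=m_k/R_k^{1+\delta}$ tends to zero along this subsequence. Also, $R_k=\mathcal O(\mu_k^{1/2})$, so every positive power of $R_k$ is summable.

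We first show that $h_k\le1$ for all large $k$. Consider a large $k$ at which $m\le R^{1+\delta}$. Then $t\le\mu=\mathcal O(R^{1+\delta})$, so $m^+=\mathcal O(R^{1+\delta})$ and $E=\mathcal O((R+R^+)R^{1+\delta})$. Dividing (9) by $2R$ and rearranging gives

$$R^+\ge(1-CR^\delta)\Big[\Big(1-\frac\alpha2\Big)R+\frac t{2R}\Big]. \tag{11}$$

Thus $R\le3R^+$ and $t\le9(R^+)^2$. Consequently $E=\mathcal O(R^+(m+t))$, and (10) becomes

$$m^+\le\epsilon m+D\alpha\|r\|+2nt+CR^+m. \tag{12}$$

By (8) and Bernoulli's inequality,
$$\epsilon m+D\alpha\|r\|\le(1-3\alpha/4)m\le(1-\alpha/2)^{1+\delta}m.$$
Combining this with (11) and (12), we find that $h\le1$ implies $h^+\le h+C(R^+)^\delta$. These increments are summable. Starting from a sufficiently late index with $h_k\le1/2$, induction gives $h\le1$ at all later indices. So (11) and (12) hold for all large $k$.

Next, (11) implies $R_k\ge c\exp(-\sum_{j<k}\alpha_j)$. As $R_k$ converges R-linearly, we have $\sum_{j<k}\alpha_j\ge ck$, and hence $\sum_{j<k}\alpha_j^2\ge c^2k$, for large $k$. Furthermore,
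$$\frac{\|r^+\|}{(R^+)^2}\le(1+CR^\delta)\frac{1-\alpha}{(1-\alpha/2)^2}\,\frac{\|r\|}{R^2}\le(1+CR^\delta)\Big(1-\frac{\alpha^2}4\Big)\frac{\|r\|}{R^2}.$$
Therefore $\|r^k\|/R_k^2$ decays geometrically.

Finally, let $\lambda=m/R^2$. The square of the bracket in (11) is at least $\epsilon R^2+t/2$, while
$$\epsilon m+2nt\le\max(\lambda,4n)\,(\epsilon R^2+t/2).$$
Hence (11) and (12) give
$$\lambda^+\le\big(1+C(R^+)^\delta\big)\max(\lambda,4n)+C\|r\|/R^2.$$
Both perturbations are summable, so $\lambda_k$ is bounded for large $k$. ∎

These lemmas already allow centrality to be dropped for algorithms that continue to center by an appreciable amount.

**Corollary 2.6** *Assume (a), (c), and (d), and suppose that $\limsup_k\alpha_k\sigma_k/\mu_k^\theta>0$ for some $\theta<1$. Then $\limsup\mu_k^{1/k}\ge1/4$, and (2) holds if $\{\mu_k\}$ converges R-linearly.*

*Proof.* We may assume R-linear convergence. If $R_k\preceq\mu_k$, then $m_k\asymp\mu_k$ by (8), and $\mu^+=\mathcal O(\mu)$ by Lemma 2.3. Equation (7) at an index in $J$, together with (5), then gives
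$$t\le\operatorname{dist}(z,\mathcal S)\operatorname{dist}(z^+,\mathcal S)\preceq\mu^2,$$
contrary to the hypothesis. Now apply Lemmas 2.5 and 2.4. ∎

## 3 Infeasible Algorithms: Exponents Below Three

Our aim is to exclude the second alternative of Lemma 2.5. Throughout this section we assume, for contradiction, that

$$\text{(a)–(d) hold with }p<3,\qquad \{\mu_k\}\text{ converges R-linearly},\qquad R_k\preceq\mu_k. \tag{13}$$

Put $\beta=(3-p)/2\in(0,1]$. As in the preceding proof, $\mu^+=\mathcal O(\mu)$ and $\operatorname{dist}(z^k,\mathcal S)\preceq\mu_k$.

The idea is as follows. Under (13), the degenerate indices carry a vanishing share of the gap. This share can decrease only through changes in the other small variables, measured relative to $\mu$. Condition (b) forces these changes to be of a certain size, and we show that they cannot be that large.

Define
$$\hat J=\{i\mid x_i^k+y_i^k\preceq\mu_k\}\supseteq J,\qquad K=\{1,\dots,n\}\setminus\hat J,\qquad \mathcal F=\{z\in\mathcal S\mid x_{\hat J}=y_{\hat J}=0\}.$$
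Let $P_k=(x_{\hat J}^k)^Ty_{\hat J}^k$. Since $P_k\preceq\mu_k^2$, the set $K$ is nonempty. The polyhedron $\mathcal F$ contains all limit points of $\{z^k\}$. Let $z^{*k}$ be its point nearest to $z^k$. Hoffman's lemma gives
$$d_k:=\|z^k-z^{*k}\|\preceq\mu_k.$$

For $i\in K$, write $(u_i,s_i)=(x_i,y_i)$ if $i\in B$, and $(u_i,s_i)=(y_i,x_i)$ if $i\in N$. The same convention defines the parts $f_u,f_s\in\mathbb R^K$ of any $f=(f_x,f_y)\in\mathbb R^{2n}$. We have $s^k=\mathcal O(\mu_k)$, and points of $\mathcal F$ vanish outside their $u$-parts.

Let $U$ be the set of $u$-parts of points of $\mathcal F$, and let $T$ be the span of $U-U$. No coordinate $i\in K$ vanishes identically on $U$, since otherwise $x_i^k+y_i^k\le2d_k$ and $i\in\hat J$. By convexity, there is $u^\circ\in U$ with $u^\circ>0$.

Equation (7) at an index in $J$ gives $\gamma\mu^p+t\le dd^+$. For large $k$ we have $d\le1$ and $d^+\le(\mu^+)^{3/4}$, so $\mu^+\ge\mu^4$. Thus the meaning of $\preceq$ is unchanged if $\mu_{k+1}$ replaces $\mu_k$ in its definition, and

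$$\mu^p+t\preceq\mu\mu^+. \tag{14}$$

**Lemma 3.1** *Under (13), the vector $\tilde s=s^+-\epsilon s$ lies in $T^\perp$, and*
$$u\tilde s+s(u^+-u)=te, \tag{15}$$
$$P^+\ge\epsilon(P+t)-(d^++\epsilon d)\|\tilde s\|. \tag{16}$$

*Proof.* Equation (15) restates (7) on $K$. Let $g=(z^+-z^{*+})-\epsilon(z-z^*)$. Then $g_y=Mg_x$, $g_s=\tilde s$, and $\|g\|\le d^++\epsilon d$. If $f$ is a difference of two points of $\mathcal F$, then (4) gives
$$f_u^T\tilde s=f_x^Tg_y+f_y^Tg_x=2\langle f_x,g_x\rangle=0.$$
Hence $\tilde s\in T^\perp$.

For $i\in\hat J$, (7) implies $x_i^+y_i^+=\epsilon(x_iy_i+t)+(g_x)_i(g_y)_i$. Since $g_x^Tg_y\ge0$, the sum of the last terms over $\hat J$ is at least $-g_u^T\tilde s$. This proves (16). ∎

We need the following theorem of Stewart [9] and Todd [12], which goes back to Dikin and is a standard tool for bounding affine-scaling steps.

*For each subspace $T\subseteq\mathbb R^K$ there is a constant $C_T$ such that, for all $\xi\in\mathbb R^K$ and all positive weights $\omega_i$, the minimizer $a$ of $\sum_i\omega_ia_i^2$ over $\xi+T$ satisfies $\|a\|\le C_T\|\xi\|$.*

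**Lemma 3.2** *Under (13),*
$$\|s(u^+-u)\|+\|u\tilde s\|\preceq\mu^{\beta-1}(\mu^p+t). \tag{17}$$
*Moreover, there is $k_0$ such that $\nu_k:=\prod_{j=k_0}^{k-1}\epsilon_j\asymp\mu_k$.*

*Proof.* We have $u^+-u\in\xi+T$, where $\xi=(u^+-u^{*+})-(u-u^*)$ and $\|\xi\|\preceq\mu$. Let $a$ minimize $\sum_i(s_i/u_i)a_i^2$ over $\xi+T$. Then $\|a\|\preceq\mu$, $(s/u)a\in T^\perp$, and $b=u^+-u-a\in T$. Divide (15) by $u$ and take the inner product with $b$, to obtain
$$\sum_i\frac{s_i}{u_i}b_i^2=t\sum_i\frac{b_i}{u_i}.$$
By the Cauchy–Schwarz inequality and (b),
$$\|(s/u)^{1/2}b\|\le t\|(us)^{-1/2}\|\le Ct\mu^{-p/2}.$$
Since $u_is_i\le n\mu$, it follows that $\|sb\|\le Ct\mu^{(1-p)/2}=Ct\mu^{\beta-1}$. Also $\|sa\|\preceq\mu^2=\mathcal O(\mu^{\beta-1+p})$. This bounds the first term of (17), and (15) then bounds the second.

Using (15) again, we have
$$n(\mu^+-\epsilon\mu)=P^+-\epsilon P+|K|t-\alpha s^T(u^+-u)+(u^+-u)^T\tilde s.$$
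The last term equals $\xi^T\tilde s$. Each of $P$, $P^+$, and $|\xi^T\tilde s|$ is $\preceq\mu^2$. Therefore (17) and (14) give
$$|\mu^+-\epsilon\mu|\preceq\mu^{\beta-1}(\mu^p+t)\preceq\mu^\beta\mu^+.$$
The numbers $\epsilon_k\mu_k/\mu_{k+1}-1$ are thus absolutely summable, which proves the second assertion. ∎

From now on $k\ge k_0$. The sequence $\nu_k$ is nonincreasing, and all its positive powers are summable. For $0<\delta<\theta$ we have $\sum_{j\ge k}\nu_j^\theta\le\nu_k^{\theta-\delta}\sum_j\nu_j^\delta$. Consequently, for any $\theta>0$ and $a_k\ge0$,

$$a_k\preceq\nu_k^\theta\quad\Longrightarrow\quad\sum_{j\ge k}a_j\preceq\nu_k^\theta. \tag{18}$$

Introduce the bounded sequence $v^k=s^k/\nu_k$, for which $v^+-v=\tilde s/\nu^+\in T^\perp$. Define
$$Y_k=\sup_{j\ge k}\|v^{j+1}-v^j\|,\qquad \zeta_k=\|v^k(u^{k+1}-u^k)\|+\|u^k(v^{k+1}-v^k)\|,\qquad \Omega_k=\sum_{j\ge k}\zeta_j.$$

**Lemma 3.3** *Under (13), $Y_k>0$ for all large $k$, and $\Omega_k\preceq\nu_k^\beta Y_k$.*

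*Proof.* Dividing (16) by $\nu^+$ gives
$$\frac{P+t}{\nu}\le\frac{P^+}{\nu^+}+(d^++\epsilon d)\|v^+-v\|.$$
Here $d^++\epsilon d\preceq\nu^+$ and $P_k/\nu_k\to0$. Summing from $k$ onward and using (18) and (b), we obtain
$$\gamma\mu_k^p+t_k\le P_k+t_k\preceq\nu_k\nu_{k+1}Y_k.$$
In particular, $Y_k>0$. Substitute this estimate in (17) and divide by $\nu_{k+1}$ to get $\zeta_k\preceq\nu_k^\beta Y_k$. Since $Y_k$ is nonincreasing, (18) completes the proof. ∎

**Lemma 3.4** *Under (13), $Y_k=\mathcal O(\Omega_k)$.*

*Proof.* We proceed in three steps.

*Step 1: the products $u_iv_i$ converge.* Whenever $1+a$ and $1+b$ are positive, $(1+a)(1+b)\ge1-|a|-|b|$. Hence $u_i^+v_i^+\ge u_iv_i-\zeta$. The bounded sequence $u_i^kv_i^k-\Omega_k$ is therefore nondecreasing, and $u_i^kv_i^k$ has a limit.

Let $I\subseteq K$ be the set of indices for which this limit is zero. For $i\notin I$, both $u_i^k$ and $v_i^k$ are bounded away from zero, so their increments are $\mathcal O(\zeta_k)$ and they have limits $u_i^\infty$ and $v_i^\infty$. Thus

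$$u_i^kv_i^k\le\Omega_k\quad(i\in I),\qquad |u_i^k-u_i^\infty|+|v_i^k-v_i^\infty|=\mathcal O(\Omega_k)\quad(i\in K\setminus I). \tag{19}$$

*Step 2: $v_I^k\to0$.* Suppose that $L=\{i\in I\mid\limsup v_i^k>0\}$ is nonempty. We shall show that $L\subseteq\hat J$, which is impossible.

Any limit point $(u',v')$ of $(u^k,v^k)$ satisfies $u'\in U$, $u'_Iv'_I=0$, and $v^k-v'\in T^\perp$. Since $u^{*k}-u'\in T$, we have $(u^k-u')^T(v^k-v')=\mathcal O(d_k)$. Expanding this product and using (19) gives
$$(v'_I)^Tu_I^k+(u'_I)^Tv_I^k=\mathcal O(\Omega_k+d_k)\preceq\nu_k^\beta.$$
Average finitely many such vectors $v'$ to obtain $\hat v$ with $\hat v_L>0$. Then $v^k-\hat v\in T^\perp$, $v_i^k\to\hat v_i$ for $i\notin L$, and

$$\phi_k:=\hat v_L^Tu_L^k\asymp\|u_L^k\|,\qquad \phi_k\preceq\nu_k^\beta. \tag{20}$$

In particular, $u'_L=0$, so $u_L^{*k}$ is the $L$-part of the vector $u^{*k}-u'\in T$. By linear algebra, it is also the $L$-part of some $f\in T$ with $\|f\|\le C\|u_L^{*k}\|\le C(\phi_k+d_k)$. For every $h\in T^\perp$, the equation $h^Tf=0$ now implies

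$$|h_L^Tu_L^k|\le C\big(\phi_k\|h_{K\setminus L}\|+d_k\|h\|\big). \tag{21}$$

Dividing (15) by $\nu$ gives $v(u^+-u)\ge-\epsilon u(v^+-v)$. Summing over $L$, we obtain
$$\phi^+-\phi\ge-\epsilon(v^+-v)_L^Tu_L-(v-\hat v)_L^T(u_L^+-u_L).$$
The vectors $v^+-v$ and $v-\hat v$ are bounded, lie in $T^\perp$, and tend to zero outside $L$. Applying (21) at $k$ and at $k+1$, and rearranging, we find $\tau_k\ge0$ with $\tau_k\to0$ such that
$$\phi_k\le(1+\tau_k)\phi_{k+1}+C(d_k+d_{k+1})$$
for all $k$ beyond some $k_1$.

Let $\Pi_j=\prod_{k_1\le i<j}(1+\tau_i)$. Since $\log\Pi_j=o(j)$ and $\mu_j$ converges R-linearly, $\Pi_j\preceq1$. By (20), $\Pi_j\phi_j\to0$. Iterating the last inequality and using (18) yields
$$\phi_k\le C\sum_{j\ge k}\Pi_j(d_j+d_{j+1})\preceq\nu_k.$$
Thus $u_i^k+s_i^k\preceq\mu_k$ for $i\in L$. This says that $L\subseteq\hat J$, contradicting $L\subseteq K$.

*Step 3: the rate of convergence of $v^k$.* We now know that $v^k$ has a limit $v^\infty$, with $v_I^\infty=0$. Put $h=v^k-v^\infty\in T^\perp$. Since $u^\circ-u^{*k}\in T$,
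$$(u^\circ)^Th=(u^k)^Th+\mathcal O(d_k\|h\|).$$
By (19), both $h_{K\setminus I}$ and $(u^k)^Th$ are $\mathcal O(\Omega_k)$. Because $h_I=v_I^k\ge0$ and $u^\circ>0$, we conclude that $\|h\|\le C\Omega_k+Cd_k\|h\|$. Hence $\|v^k-v^\infty\|=\mathcal O(\Omega_k)$. As $\Omega_k$ is nonincreasing, $Y_k=\mathcal O(\Omega_k)$. ∎

We now drop hypothesis (13) and assemble the pieces.

*Proof of Theorem 2.1.* If $p=1$, then (b), (6), and (8) give
$$\gamma\mu\le x_J^Ty_J\le R^2+C(R+m)m=R^2+o(\mu).$$
Hence $m=\mathcal O(R^2)$, and Lemma 2.4 applies.

Suppose next that $p<3$ and that $\{\mu_k\}$ converges R-linearly. If $R_k\preceq\mu_k$, then (13) holds, and Lemmas 3.3 and 3.4 give
$$0<Y_k\le C\nu_k^{\beta/2}Y_k$$
for all large $k$. This is impossible because $\nu_k\to0$. By Lemma 2.5, $m_k=\mathcal O(R_k^2)$, and Lemma 2.4 proves (ii).

Part (i) is immediate if convergence is not R-linear. Otherwise it follows from (2) with $k=0$. ∎

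## 4 Feasible Algorithms: Attaining the Rate 1/4

For the scalar problem $y=x$, a feasible step with $\alpha=1$ and $\sigma=0$ divides $\mu$ by four. The constant in Theorem 2.1 therefore cannot be increased for any $p$.

For general problems, Monteiro and Wright [7, Section 4] noted the difficulty of making the step lengths tend to one. With any exponent $p>1$, full steps are possible from a suitable starting point.

**Theorem 4.1** *Suppose that the degenerate problem (1) has a strictly feasible point, and let $p>1$. There is a feasible sequence satisfying (a)–(d), for some $\gamma>0$, with $\alpha_k\equiv1$, $\sigma_k\to0$, and $\mu_{k+1}/\mu_k\to1/4$.*

*Proof.* Define $u$ and $s$ as in Section 3, now with $K=B\cup N$. If $K$ is empty, the terms involving it are absent. For a small $\omega_0>0$, put
$$\rho=4^{-p},\qquad \omega_k=4^{-k}\omega_0,\qquad \kappa_k=\rho^k\omega_0^2,\qquad \chi_k=\omega_k^{1/2}+(\kappa_k/\omega_k)^{1/2}.$$
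Then $\sum_k\chi_k=\mathcal O(\omega_0^{1/2})$. The constants in the induction below do not depend on $\omega_0$.

For a strictly feasible monotone LCP, every positive vector equals $xy$ for some strictly feasible $(x,y)$ [3, Chapter 4]. Start at such a point with $x_Jy_J=\omega_0e$ and $us=\kappa_0e$, and take $\alpha_k=1$ and $\sigma_k=\rho\kappa_k/\mu_k$. We prove by induction that $z^k>0$ and

$$\tfrac12\omega_k\le x_i^ky_i^k\le2\omega_k\quad(i\in J),\qquad b_k:=\|u^ks^k/\kappa_k-e\|\le\bar b, \tag{22}$$

where $\bar b\le1/4$ is chosen below. These bounds imply $\sigma_k\le2n\kappa_k/\omega_k\le1$.

Assume (22) at the current iterate. By (3), $R^2+\ell=\mathcal O(\omega)$. By (3) and (6), $\ell=u^Ts+\mathcal O((R+\ell)\ell)$, so $\ell=\mathcal O(\kappa)$. Hence $s=\mathcal O(\kappa)$ and $u\ge ce$. By (5), the nearest solution $z^*$ is within $\mathcal O(\omega^{1/2})$ of $z$. It follows that $x_i$ and $y_i$ have exact order $\omega^{1/2}$ for $i\in J$.

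Let $H=\{f\mid f_y=Mf_x\}$. Since $z-z^*\in H$ has $s$-part $s$, there is $f\in H$ with $f_s=s$ and $\|f\|\le C\|s\|$. Write the Newton step as
$$\Delta z=\tfrac12(z^*-z)+(\rho-\tfrac12)f+g,\qquad g\in H.$$
Substitution in (c) shows that $\psi=yg_x+xg_y$ satisfies
$$\psi_K=\rho(\kappa e-us)+\mathcal O(\kappa\omega^{1/2}),\qquad \psi_J=\mathcal O(\kappa).$$
Since $g_x^Tg_y\ge0$,
$$\sum_i x_iy_i\Big[\frac{(g_x)_i^2}{x_i^2}+\frac{(g_y)_i^2}{y_i^2}\Big]\le\sum_i\frac{\psi_i^2}{x_iy_i}.$$
Together with (22), this gives

$$\max\Big\{\Big\|\frac{\Delta u}u\Big\|,\ \Big\|\frac{\Delta s}s+(1-\rho)e\Big\|\Big\}\le\frac{\rho b}{1-b}+C\chi, \tag{23}$$

$$\frac{x_i^+}{x_i}=\frac12+\mathcal O(\chi),\qquad \frac{y_i^+}{y_i}=\frac12+\mathcal O(\chi)\qquad(i\in J). \tag{24}$$

For small $\omega_0$, the right side of (23) is less than $\rho$, and so $z^+>0$. A full step satisfies $u^+s^+=\rho\kappa e+\Delta u\,\Delta s$. By (23), there is a constant $C_2$ such that
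$$b^+\le(1-\rho)b+C_2(b^2+\chi).$$
Take $\bar b=\min\{1/4,\rho/(2C_2)\}$. Then $b^+\le\bar b$ if $\omega_0$ is small enough. By (24) and the bound on $\sum\chi_k$, the first part of (22) is also maintained. This completes the induction.

Relations (22) and (24) give $\mu_k\asymp4^{-k}$, $\mu_{k+1}/\mu_k\to1/4$, and $\min_ix_i^ky_i^k\ge\kappa_k/2\asymp\mu_k^p$. Finally, monotonicity gives $(x^0)^Ty^k+(y^0)^Tx^k\le n(\mu_0+\mu_k)$, so the iterates are bounded. ∎

## 5 Quadratic Convergence for Exponents Above Three

The following example shows that condition (b) cannot be omitted from Theorem 2.1, and that the bound on its exponent cannot be increased.

**Theorem 5.1** *There is a problem (1) with $n=5$, $M$ positive definite, and $|J|=1$ that admits a feasible sequence satisfying (a), (c), and (d), with $\sigma_k\equiv0$ and $\alpha_k\in(0,1)$, such that*
$$\mu_{k+1}\asymp\mu_k^2,\qquad x_i^ky_i^k\ge\frac{c\,\mu_k^3}{|\log\mu_k|^4}\quad\text{for all }i,k.$$
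*In particular, this sequence satisfies (b) for every $p>3$.*

In the example, the two members of the degenerate pair take turns at being the larger one. We first isolate this mechanism.

**Lemma 5.2** *Let $\epsilon_k\in[0,1)$, and let $g_k$ be nonzero numbers of alternating sign with $|g_{k+1}|\le|g_k|/4$. There are positive scalars $X_k$ and $Z_k$ such that*
$$Z_k-X_k=g_k,\qquad \frac{X_{k+1}}{X_k}+\frac{Z_{k+1}}{Z_k}=1+\epsilon_k,\qquad X_kZ_k\asymp|g_kg_{k+1}|.$$

*Proof.* Put $\pi_k=|g_k|$ and take $\xi_k=\min(X_k,Z_k)$ as the unknown. Because the signs alternate, the required equation is
$$\frac{\xi_{k+1}+\pi_{k+1}}{\xi_k}+\frac{\xi_{k+1}}{\xi_k+\pi_k}=1+\epsilon_k.$$
Fix $\xi_{k+1}\in[0,2\pi_{k+2}]$. As a function of $\xi_k>0$, the left side decreases from $\infty$ to $0$. The equation therefore has a unique positive solution, and this solution satisfies
$$\pi_{k+1}/2\le\xi_k\le\pi_{k+1}+2\xi_{k+1}\le2\pi_{k+1}.$$
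Solve backward from $\xi_l=0$, let $l\to\infty$, and extract a diagonal subsequence. The limit satisfies every equation, with the same bounds. ∎

*Proof of Theorem 5.1.* Let $\rho=(9-\sqrt{33})/6\in(0,1)$, so that

$$(1-\rho)(1-\rho/2)=\tfrac13,\qquad 1-\rho<\tfrac7{15}. \tag{25}$$

Consider the problem
$$y_i=1+x_i\ \ (i=1,2,3),\qquad y_4=1+x_4-\rho x_1,\qquad y_5=x_5+a_2x_2+a_3x_3+a_4x_4,$$
where $a=(a_2,a_3,a_4)$ is a unit vector to be chosen. We have $x^TMx\ge\frac12(1-\rho)\|x\|^2$. The unique solution is $x=0$, $y=(1,1,1,1,0)$, so $J=\{5\}$.

We take $\sigma_k=0$ and
$$\epsilon_k=b_kh_k,\qquad h_k=x_1^k,\qquad b_k=\begin{cases}1,&k\text{ even},\\2,&k\text{ odd}.\end{cases}$$
The first four pairs then evolve independently of $a$ and of the fifth pair. We analyze them first and choose $a$ afterward.

*The first four pairs.* Equation (7) gives

$$x_i^+=\epsilon x_i+\frac{\alpha x_i^2}{1+2x_i}\quad(i\le3),\qquad x_4^+=x_4\,\frac{\epsilon y_4+x_4-\rho h+\rho h^+}{x_4+y_4}. \tag{26}$$

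Start with $h_0>0$ small, $x_2^0=h_0/2$, and $x_3^0=x_4^0=h_0/4$. Put $\rho_2=\rho_3=0$ and $\rho_4=\rho$. As long as $h$ is small and $0<x_i\le h/2$ for $i=2,3,4$, (26) implies

$$h^+=(b+1)h^2(1+\mathcal O(h)),\qquad x_i^+=x_i\big[(b-\rho_i)h+x_i\big](1+\mathcal O(h)). \tag{27}$$

Each ratio $x_i/h$ is multiplied by a positive factor of at most $\frac56(1+\mathcal O(h))\le0.9$. By induction, all four pairs stay positive, $x_i^k/h_k\le0.9^k/2$, and $h_{k+1}\asymp h_k^2$. In particular, $|\log h_k|\ge c\,2^k$.

Define
$$\nu_k=\prod_{j<k}\epsilon_j,\qquad v_i^k=x_i^k/\nu_k,\qquad \theta_k=\alpha_k\nu_k/\epsilon_k,\qquad \Theta_k=\sum_{j\ge k}\theta_j.$$
By (27),
$$\frac{\theta_{k+1}}{\theta_k}=\frac{b_k^2}{b_{k+1}(b_k+1)}\,(1+\mathcal O(h_k)).$$
The leading factor is $1/4$ for even $k$ and $4/3$ for odd $k$, and the errors are summable. Hence $3^j\theta_{2j}\to\bar\theta$ and $3^j\theta_{2j+1}\to\bar\theta/4$ for some $\bar\theta>0$. Summation gives

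$$3^j\Theta_{2j}\to\tfrac{15}8\bar\theta,\qquad 3^j\Theta_{2j+1}\to\tfrac78\bar\theta. \tag{28}$$

For $i=2,3$, (26) becomes $v_i^+=v_i+\theta v_i^2/(1+2x_i)$. Also $v_i^+/v_i=1+\mathcal O(x_i/h)$, so $v_i^k$ increases to a finite positive limit $L_i$. Summing the increments gives
$$v_i^k=L_i-L_i^2\Theta_k+o(\Theta_k).$$
The function $x^2/(1+2x)$ is increasing for $x>0$, so $v_2^k-v_3^k$ is positive and increasing. Thus $L_2>L_3$, and

$$\frac1{L_2-L_3}\Big(\frac{v_3^k}{L_3}-\frac{v_2^k}{L_2}\Big)=\Theta_k+o(\Theta_k). \tag{29}$$

For $i=4$, (27) gives $v_4^{k+1}/v_4^k=(1-\rho/b_k)(1+\mathcal O(0.9^k))$. By (25), there is $L_4>0$ with $3^jv_4^{2j}\to L_4$ and $3^jv_4^{2j+1}\to(1-\rho)L_4$. By (28), the ratio $v_4^k/\Theta_k$ has the limits
$$\lambda_0=\frac{8L_4}{15\bar\theta}\quad(k\text{ even}),\qquad \lambda_1=\frac{8(1-\rho)L_4}{7\bar\theta}\quad(k\text{ odd}).$$
The inequality in (25) shows that $\lambda_1<\lambda_0$.

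*The degenerate pair.* Choose the unit vector $a$ so that $a_2x_2+a_3x_3+a_4x_4$ is a positive multiple of
$$x_4-\frac{\lambda_0+\lambda_1}{2(L_2-L_3)}\Big(\frac{x_3}{L_3}-\frac{x_2}{L_2}\Big),$$
and let $g_k=a_2x_2^k+a_3x_3^k+a_4x_4^k$. By (29),
$$g_k=c\,\nu_k\Theta_k\big((-1)^k+o(1)\big)$$
for some $c>0$. Since $\nu_k\asymp h_k\theta_k$ and $\theta_k\asymp\Theta_k\asymp3^{-k/2}$, we have $|g_k|\asymp3^{-k}h_k$.

From some index onward, the $g_k$ therefore satisfy the hypotheses of Lemma 5.2. Begin the run at a sufficiently large such index, and set $(x_5^k,y_5^k)=(X_k,Z_k)$. The resulting iterates are positive, bounded, and feasible. They satisfy (7) in all five components, and so they satisfy (c).

Finally,
$$x_5^ky_5^k\asymp|g_kg_{k+1}|\asymp9^{-k}h_k^3,$$
while the other four products are at least $c\,3^{-k}h_k$, and $\mu_k\asymp h_k$. Thus $\mu_{k+1}\asymp\mu_k^2$. Since $|\log\mu_k|^4\ge c\,16^k$, the stated bound on the products follows. ∎

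Theorems 2.1 and 5.1 decide, for every exponent $p\ge1$ other than $p=3$, whether (a)–(d) exclude superlinear convergence on all degenerate problems. At $p=3$ the exponent $\beta$ of Section 3 vanishes, and the example misses condition (b) by a power of $|\log\mu|$. We do not settle that case.
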